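# Active Inference Without a Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic active inference alternates between fitting a model by variational free energy (VFE) and planning by expected free energy (EFE). Milosevic, Hinrichs and Scherf prove a fixed-point result for this loop by assuming that the fitted model is Lipschitz in the policy. We determine what survives without that assumption. Arbitrarily accurate fixed points exist whenever there are no more observations than latent states. With three or more latent states, one additional observation can rule them out, with an error linear in the horizon. In larger examples, every policy is almost the worst one for the model fitted to its own data, and ensembles of any prescribed size do no better. The examples are tabular, well specified and of full support, with uniform preferences and an arbitrarily small recognition gap.

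## 1 Introduction

An agent that learns from its own experience changes its data whenever it changes its policy. It can settle only if some policy is optimal, or nearly so, for the model fitted to that policy's data.

Milosevic, Hinrichs and Scherf [1] raise this question for active inference. They show that EFE minimization under a fixed model is a convex Markov decision process. For the closed loop, they obtain a fixed point of the policy update by assuming a Lipschitz refit. They leave open which model classes meet this assumption, whether a fixed point is optimal for its own model, and whether retraining converges. As a favorable regime they propose a well-specified tabular model with exact recognition and state coverage.

We show that the loop can fail arbitrarily close to that regime. With a memoryless recognition density, VFE minimization clusters observations by their predictive value. Latent states that are not needed for the main dynamics go to whichever faint signal is strongest. This choice hardly affects prediction. It does affect the EFE, whose epistemic term rewards visits to finely resolved places. If faint signals are strongest where the agent seldom goes, then perception and action chase each other.

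The threshold is exact. For $|\mathcal S|\ge3$ latent states and $|\mathcal O|$ observations, arbitrarily accurate fixed points are guaranteed if and only if $|\mathcal O|\le|\mathcal S|$. We also find the asymptotically exact size of the worst failure. For the information-gain EFE with uniform preferences and horizon $T$, no policy can be suboptimal by more than $T\log|\mathcal S|$. We construct environments in which every policy is suboptimal by $(1-o(1))T\log|\mathcal S|$ for the model it induces.

## 2 Related work

*Performative learning.* Stability under retraining was formalized in [2] and extended to reinforcement learning in [3,4]. Their convergence results assume a Lipschitz response, and [2] gives examples in which retraining fails without its hypotheses. Stable points can also be hard to compute [5]. In our examples the data depend polynomially on the behavior policy, and VFE minimization itself creates the discontinuity.

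*Missing equilibria.* Approximate dynamic programming can lack fixed points under greedy action selection, and continuous exploration restores them [6,7]. Our bounds hold uniformly over stochastic policies. The closest precedents are in economics. Misspecified learners can cycle [8], and equilibrium may require mixed beliefs [9]. Jehiel and Weber [10] show that endogenous clusterings can repel themselves, which forces mixing over partitions. Our examples share this mechanism, and our existence proof for ensembles follows the approach of [9,10]. In those works the model matters through its predictions. Here the competing models make almost the same, almost correct predictions, yet the instability is nearly maximal.

*Variational learning and clustering.* Factorized posteriors are known to bias time-series models [11]. Proposition 1 is a soft, controlled version of the likelihood identity behind class-based language models [12]. We also use the convexity argument from channel quantization [13] and the local quadratic expansion of mutual information [14].

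## 3 The Episodic Active Inference Loop

We use the setting of [1]. The environment is a finite POMDP $(\mathcal S,\mathcal A,\mathcal O,P,E,\sigma)$ with horizon $T\ge1$. Its transition kernel $P$ and emission kernel $E$ have full support, so every policy covers every state. All logarithms are natural.

A model $m=(p,\nu)$ consists of arbitrary time-independent probability tables $p(s_0)$, $p(s'|s,a)$, $p(o|s)$ and $\nu(s|o)$ on the same sets. The class therefore contains the true environment. We call the recognition density $\nu$ the *encoder*.

Let $\Pi$ be the set of full-support policies $\pi_t(a|s)$, and let $\bar\Pi$ be its closure. The agent acts by $\sum_s\pi_t(a|s)\nu(s|o)$. This induces a law $\mathcal D(\pi\circ\nu)$ on histories $h=(o_{0:T},a_{0:T-1})$.

### 3.1 VFE: Fitting the Model

Given data $\mathcal D$, the agent minimizes
$$
\mathcal F(m;\mathcal D)=\mathbb E_{\mathcal D}\big[-\log p(o_{0:T}|a_{0:T-1})\big]+\mathbb E_{\mathcal D}\,D_{\rm KL}\Big(\prod_t\nu(s_t|o_t)\,\Big\|\,p(s_{0:T}|h)\Big).
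$$
The first term is the surprise and the second is the recognition gap.

Call an environment *$\varepsilon$-clean* if the true model, with one fixed encoder, has recognition gap at most $\varepsilon(T+1)$ under every behavior policy. The true model minimizes surprise. Hence, for every VFE minimizer, excess surprise and recognition gap then sum to at most $\varepsilon(T+1)$. At $\varepsilon=0$ the true model is a minimizer whatever the agent does, which is the favorable regime of [1].

### 3.2 EFE: Scoring a Policy

Let $\rho_t$ be the state marginal obtained by running $\pi$ in the model from $p(s_0)$, and let $(s_t,o_t)\sim\rho_t(s)p(o|s)$. Fix a positive preference distribution $\check p$ on $\mathcal O$. We treat two versions of $\mathcal G(\pi;m)=\sum_{t=0}^TG_t$, indexed by $\kappa$:
$$
G_t=\begin{cases}
\mathbb E\big[\log\rho_t(s_t)-\log\big(\nu(s_t|o_t)\,p(o_t|s_t)\,\check p(o_t)\big)\big],&\kappa=1,\\[2pt]
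-I(s_t;o_t)-\mathbb E\log\check p(o_t),&\kappa=0.
\end{cases}
$$
The first is the preference factorization used in [1], without its policy-independent normalizer. The second is the classical information-gain form. For a fitted model with deterministic $\nu$ and uniform $\check p$, they reduce to
$$
G_t=-H(s_t)+\kappa H(o_t|s_t)+\log|\mathcal O|.\tag{1}
$$

### 3.3 Fixed Points

The *planning gap* of a policy is
$$
\Delta(\pi;m)=\mathcal G(\pi;m)-\min_{\pi'\in\bar\Pi}\mathcal G(\pi';m).
$$
A pair $(\pi,m)$ with $\pi\in\Pi$ is *consistent* if $m=(p,\nu)$ minimizes the VFE on $\mathcal D(\pi\circ\nu)$. Such pairs exist, since a policy may ignore the latent state. A fixed point of the loop is a consistent pair with zero planning gap.

We also allow $k$ agents to share their data. An ensemble $(\pi^j,m^j)_{j\le k}$ with probability weights $\lambda_j$ is consistent if every $m^j$ minimizes the VFE on $\sum_l\lambda_l\mathcal D(\pi^l\circ\nu^l)$. The *instability* of the environment is
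$$
\iota_k=\inf\Big\{\sum_{j=1}^k\lambda_j\Delta(\pi^j;m^j):\text{ the ensemble is consistent}\Big\}.
$$
Thus $\iota_1=0$ means that arbitrarily accurate fixed points exist. The infimum allows the most favorable choice among VFE minimizers.

Policies may be arbitrarily close to deterministic. Full support ensures only that the data determine the effect of every action. We use the planning gap because the multiplicative update in [1] fixes every deterministic policy, whether or not it is optimal.

## 4 VFE Minimization is Predictive Clustering

Draw a history from $\mathcal D$, draw $s_t\sim\nu(\cdot|o_t)$ independently, and pick $t$ uniformly from $\{0,\dots,T\}$. Set
$$
O=o_t,\qquad S=s_t,\qquad B=(o_{t-1},a_{t-1}),\qquad C=(s_{t-1},a_{t-1}),
$$
with $B=C=\star$ when $t=0$. Write $D$ for the law of $(B,O)$, and put $I_D(\nu)=I(S;C)$.

**Proposition 1 (VFE as clustering).** *For fixed $\nu$, the VFE is minimized exactly when the tables of $p$ are the conditional laws of $O$ given $S$ and of $S$ given $C$, wherever these are defined. The minimum is $(T+1)\big(H(O)-I_D(\nu)\big)$.*

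*Proof.* Read $p(s|\star)$ as the initial table. Then
$$
\mathcal F=(T+1)\,\mathbb E\big[\log\nu(S|O)-\log p(O|S)-\log p(S|C)\big].
$$
Gibbs' inequality identifies the optimal tables. The expectation becomes $-H(S|O)+H(O|S)+H(S|C)=H(O)-I(S;C)$. ∎

In particular, planning starts from the law of $s_0\sim\nu(\cdot|o_0)$. When the encoder can retain the whole observation, it has no reason to change with the policy. This gives the first part of the next result, which is proved in Appendix A.

**Proposition 2 (Existence).** *For every environment, preference and $\kappa$:*

1. *If $|\mathcal O|\le|\mathcal S|$, then $\iota_1=0$.*
2. *If $k\ge|\mathcal O|^2|\mathcal A|$, then $\iota_k=0$.*

## 5 The Loop Need Not Have a Fixed Point

From now on, $\check p$ is uniform.

### 5.1 One surplus observation suffices

**Proposition 3 (Sharp threshold).** *For all sizes $|\mathcal O|>|\mathcal S|\ge3$ and all $\varepsilon>0$, there is an $\varepsilon$-clean environment with two actions such that, for every $T\ge1$,*
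$$
\iota_1\ge T/5\quad(\kappa=1),\qquad\iota_1\ge T/20\quad(\kappa=0).
$$

The basic example has hidden states $1$ and $2$, initially equally likely. Action $a\in\{1,2\}$ leads to state $a$ with probability $9/10$, from either state. There are four observations, grouped into two *sites* $\{(i,+),(i,-)\}$. For a small $\delta>0$, the emission kernel is:

| | $(1,+)$ | $(1,-)$ | $(2,+)$ | $(2,-)$ |
|---|---|---|---|---|
| state 1 | $(1-3\delta)/2$ | $(1-3\delta)/2$ | $2\delta$ | $\delta$ |
| state 2 | $2\delta$ | $\delta$ | $(1-3\delta)/2$ | $(1-3\delta)/2$ |

We reach $|\mathcal S|=3$ by *duplicating* a hidden state: the copies have the same outgoing rows and share the incoming probability equally. This changes neither the data nor the attainable recognition gap.

The agent needs two latent states to distinguish the sites. It can use the third to resolve the sign in one of them. The sign is informative only through sensor errors, which stand out more in the less visited site, so the VFE resolves that site. The EFE then asks the agent to spend about $4/5$ of its time there, or $2/3$ when $\kappa=0$. Appendix B gives the proof.

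As the frequency of action 1 passes $1/2$, the sorted vector $p(\cdot|s,1)$ jumps from about $(0.45,0.45,0.1)$ to about $(0.9,0.05,0.05)$. No selection of minimizers therefore satisfies the Lipschitz assumption of [1].

Dataset aggregation [15] and retraining on mixtures of past data [4] are proposed in [1] as routes to convergence. Mixing past data does not make this example converge.

**Corollary 1 (Replay).** *In the environment of Proposition 3, suppose that round $l$ fits a VFE minimizer $m_l$ to a mixture $\sum_{j<l}w_{lj}\mathcal D_j$ of earlier data, with $w_{lj}\to0$ for each fixed $j$. Suppose it then deploys $\pi_l\in\Pi$ with $\Delta(\pi_l;m_l)\le T/200$. The expected frequency of action 1 is above $5/8$ infinitely often and below $3/8$ infinitely often.*

The failure also survives the loss of symmetry, of duplicate states, and of exact optimization over encoders.

**Corollary 2 (Robustness).** *For each $T$ there is $\tau>0$ such that the bounds of Proposition 3 persist under the following changes. The entries of $P,E,\sigma$ may move by at most $\tau$, and $\nu$ need only maximize $I_D$ to within $\tau$, with $p$ fitted to it as in Proposition 1.*

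*The role of the epistemic term.* Both competing models predict the next observation under either action to within $O(\delta)$. Suppose the planner instead maximized a reward in $[0,1]$ on observations. Playing the better action with probability $1-\delta$ would then have planning gap $O(\delta T)$. The EFE gap stays proportional to $T$ as $\delta\to0$ because the EFE depends on the representation.

### 5.2 Every policy can be almost the worst

**Proposition 4 (Maximal instability).** *Let $T\ge2$, $k\ge1$ and $0<\varepsilon<1$. There are $\varepsilon$-clean environments with $\lceil2k/\varepsilon\rceil$ actions, arbitrarily large $|\mathcal S|$, and $|\mathcal O|\le(1+\varepsilon)|\mathcal S|$, such that*
$$
\iota_1\ \ge\ \iota_k\ \ge\ (1-\varepsilon)(1+\kappa)(T-1)\log|\mathcal S|.
$$

For $\kappa=0$, every planning gap in every model is at most $T\log|\mathcal S|$, so the leading constant is optimal. For $\kappa=1$ and deterministic encoders, (1) bounds every gap by $T\log(|\mathcal S||\mathcal O|)$, which the proposition also matches asymptotically. Moreover, the ensemble size in Proposition 2 cannot be replaced by a constant.

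The construction has many large rooms and enough spare latent states to resolve one of them. Dividing the spare states evenly would let a uniform policy be nearly stable, so the construction must prevent this. Each room has a rarely visited probe that carries a faint cyclic signal of prime period. A cycle of prime length has no nontrivial invariant partition, and so a partly resolved probe wastes latent states. The VFE therefore commits to a single probe and its room, and it picks a room that the agent neglects. Appendix C gives the proof.

## 6 Conclusion

The fixed-point guarantee for episodic active inference cannot be extended to all well-specified tabular models. For $|\mathcal S|\ge3$, stability is guaranteed exactly when the encoder can retain every observation. Beyond that threshold, an arbitrarily small recognition gap is compatible with nearly maximal instability.

These results concern the loop as defined in [1], with population data, memoryless recognition and global VFE minimization. The competing encoders differ little in VFE, so an agent that declines small improvements in fit could keep its representation. A general convergence theory will need a change of this kind, richer recognition, or large ensembles.

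# Appendix

## A Lossless encoders and large ensembles are stable

Let $m(D,\nu)$ be the model fitted as in Proposition 1. Write $\pi^\alpha=(1-\alpha)\pi+\alpha\,\mathrm{Unif}$ and $\Pi_\alpha=\{\pi^\alpha:\pi\in\bar\Pi\}$.

**Lemma 1.** *Fix the environment, $T$ and $\check p$. On data laws $D$ with positive entries, $\mathcal G(\pi;m(D,\nu))$ is jointly continuous in $(\pi,D,\nu)$. As $\alpha\to0$, replacing $\pi$ by $\pi^\alpha$ changes it by $o(1)$, uniformly in all three arguments.*

*Proof.* Let $e>0$ be the smallest entry of $E$, and put $r(s)=\Pr(S=s)$. Under any policy,
$$
\rho_t(s)\le\sum_o\nu(s|o)\le r(s)/e.
$$
Bayes' rule gives $\nu(s|o)\ge r(s)p(o|s)$. For $\kappa=1$, the linear cost of state $s$ thus lies between $0$ and $\log(1/r(s))+O(1)$.

It follows that states with $r(s)\le\tau$ are visited with probability $O(\tau)$ and contribute $O(\tau\log(1/\tau))$ to the linear cost. On the other states, costs are bounded and the fitted tables are continuous in $(D,\nu)$. Entropy and mutual information are uniformly continuous, and mixing changes each $\rho_t$ by at most $T\alpha$ in total variation. Letting $\tau\to0$ proves both claims. ∎

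*Proof of Proposition 2.* For part 1, partition $\mathcal S$ into nonempty sets indexed by $\mathcal O$, and let $\nu(\cdot|o)$ be uniform on the set indexed by $o$. Then $I_D(\nu)=I(O;B)$, which is maximal for every $D$ by data processing.

For $\pi\in\Pi_\alpha$, let $m_\pi$ be the model fitted with this encoder to $\mathcal D(\pi\circ\nu)$. Let $\hat\pi\in\bar\Pi$ minimize
$$
\mathcal G(\pi';m_\pi)-\alpha\sum_{t<T}\sum_s\rho^{\pi'}_t(s)H(\pi'_t(\cdot|s))
$$
over $\pi'$. The EFE is convex in the state-action marginals, by concavity of entropy or of mutual information. The added term is convex. Since all states have positive probability, it is affine along a segment only if the endpoint policies agree.

Thus $\hat\pi$ is unique, and it is continuous in $\pi$ by the maximum theorem. Brouwer's theorem gives a fixed point of $\pi\mapsto\hat\pi^\alpha$. By Lemma 1 its planning gap is at most $\alpha T\log|\mathcal A|+o(1)$. Let $\alpha\to0$.

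For part 2, let $\mathcal K$ be the convex hull of the laws $D$ generated by behavior policies whose action probabilities are all at least $\alpha/|\mathcal A|$. This set is compact and its members are positive.

Given $D\in\mathcal K$, consider the pairs $(\pi,\nu)$ for which $\nu$ maximizes $I_D$ and $\pi$ minimizes $\mathcal G(\cdot;m(D,\nu))$ on $\Pi_\alpha$. Map $D$ to the convex hull of the laws these pairs generate. By Lemma 1, this correspondence has a closed graph and nonempty compact convex values. Kakutani's theorem gives a fixed point.

All laws in $\mathcal K$ agree on $B=\star$, so $\mathcal K$ has dimension at most $|\mathcal O|^2|\mathcal A|-1$. Carathéodory's theorem represents the fixed point by a consistent ensemble of the required size. Its gaps vanish as $\alpha\to0$, again by Lemma 1. ∎

## B The VFE resolves the less visited site

Let $n=|\mathcal S|$, and start from the example in §5.1. If $n>3$, replace the emission, with a small probability $\gamma$, by one of $n-3$ new observations called *markers*. Marker $l$ is drawn uniformly in hidden state 1, and with probability proportional to $l$ in hidden state 2. Duplicate hidden states until there are $n$. There are now $n+1$ observations.

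**Lemma 2.** *Fix $n$ and $\gamma$, and let $\delta$ be sufficiently small. For every horizon and every mixture of behavior policies, each maximizer of $I_D$ is deterministic. It merges the two observations of one site and separates all others. If site $i$ is left resolved, then action $i$ has frequency at most $1/2$ in the data.*

*Proof.* Let $Z$ be the conditional probability of hidden state 1 given $C$. It equals $9/10$ after action 1, $1/10$ after action 2, and $1/2$ at the start. Hence $Z$ is nonconstant and $1/10<\mathbb EZ<9/10$. Given $C$, observation $o$ has probability
$$
m_o(Z)=Z\,E(o|1)+(1-Z)E(o|2).
$$
Therefore $I_D(\nu)=I(S;Z)$, which is convex in $\nu$.

Merging just $o$ and $o'$ loses information $\Lambda_{oo'}=\phi_{oo'}(\mathbb EZ)-\mathbb E\phi_{oo'}(Z)$, where
$$
\phi_{oo'}=(m_o+m_{o'})\log(m_o+m_{o'})-m_o\log m_o-m_{o'}\log m_{o'}.
$$
Differentiating twice gives
$$
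-\phi_{oo'}''=\frac{\big(E(o|1)E(o'|2)-E(o'|1)E(o|2)\big)^2}{m_om_{o'}(m_o+m_{o'})}.\tag{2}
$$
On $[1/10,9/10]$, this is positive and $O(\delta^2)$ for the two pairs that form sites. For every other pair it is bounded away from zero as $\delta\to0$.

For small $\delta$, Jensen's inequality therefore shows that every other merge loses strictly more than merging a site. Merging both sites loses the sum of two positive amounts. Some merge is necessary, so an optimal deterministic encoder merges exactly one site and uses all $n$ states.

A stochastic encoder is an average of deterministic ones, obtained by sampling its rows independently. If it is optimal, convexity makes all of them optimal. Two of them would differ at just one observation $o$. Both use every state, so $o$ must share a state with its site partner under both. The partner has the same state under both, a contradiction.

It remains to compare the two sites. Write $\phi_i$ and $\Lambda_i$ for site $i$. By symmetry, $\phi_2(z)=\phi_1(1-z)$. Both probabilities $m_o$ in site 1 increase with $z$, so $-\phi_1''$ is strictly decreasing by (2). Thus $f=\phi_1-\phi_2$ is odd about $1/2$ and strictly convex on $[1/2,9/10]$.

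Subtract a multiple of $z-1/2$ from $f$ so that it vanishes at all three possible values of $Z$. This leaves $f(\mathbb EZ)-\mathbb Ef(Z)$ unchanged, and so
$$
\Lambda_1-\Lambda_2=f(\mathbb EZ).
$$
If action 1 has frequency above $1/2$, then $1/2<\mathbb EZ<9/10$. Strict convexity makes the right side negative, so site 1 is merged. The other case is symmetric. ∎

*Proof of Proposition 3.* If $|\mathcal O|>n+1$, split one observation into copies in fixed proportions, with all but one copy sharing a fraction $\gamma$. Averaging an encoder over these copies preserves $I(S;Z)$. By Lemma 2 the average of an optimal encoder is deterministic, so that encoder treats all copies alike.

The true posterior factorizes over time. Consider the encoder that guesses hidden state $i$ in site $i$ and state 1 at a marker, uniformly over duplicates. Its gap is $O(\delta)$ at a site and at most $\log19$ at a marker. The environment is thus $O(\delta+\gamma)$-clean.

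Take any fitted model and let $i$ be its resolved site. Its transitions are the true conditional laws of the encoded observation. Imagined and deployed action probabilities therefore agree. Put
$$
z_t=\tfrac1{10}+\tfrac45\Pr(a_{t-1}=i).
$$
As $\gamma,\delta\to0$, the three main latent states have probabilities tending to $(z_t/2,\,z_t/2,\,1-z_t)$. Their emission entropies tend to $(0,0,\log2)$, and the markers have vanishing mass. These limits are uniform in the data and the policy.

Choose $\gamma$ and then $\delta$ small enough. By (1), for $t\ge1$,
$$
\big|G_t-\mathrm{kl}(z_t\|z^*)-\mathrm{const}\big|\le10^{-3},\qquad z^*=\frac{2}{2+2^{-\kappa}},
$$
where $\mathrm{kl}$ is binary relative entropy. A state-independent policy attains $z_t=z^*$ at every step. With $\bar z=T^{-1}\sum_{t=1}^Tz_t$, convexity gives
$$
\Delta(\pi;m)\ge T\big(\mathrm{kl}(\bar z\|z^*)-0.002\big).\tag{3}
$$
For a consistent pair, Lemma 2 gives $\bar z\le1/2$. Finally,
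$$
\mathrm{kl}(\tfrac12\|\tfrac45)=\log\tfrac54>0.223,\qquad\mathrm{kl}(\tfrac12\|\tfrac23)=\tfrac12\log\tfrac98>0.058.\qquad∎
$$

*Proof of Corollary 1.* If $\bar z\le3/5$, then (3) and Pinsker's inequality give $\Delta\ge T(2/225-0.002)>T/200$. Each deployed policy therefore plays the action of its resolved site with frequency above $5/8$.

If one site were resolved in all late rounds, its action would eventually have frequency above $1/2$ in the mixture. This contradicts Lemma 2, so each site is resolved infinitely often. ∎

*Proof of Corollary 2.* Suppose there are counterexamples with $\tau\to0$, and pass to a subsequence on which $\pi$ and $\nu$ converge. The limiting encoder maximizes $I_D$ for the limiting data. Lemma 2 applies to it, since that lemma does not require full-support policies.

This encoder uses all states, so the fitted emissions converge. The fitted transitions also converge, because the limiting law of $o_{t+1}$ given $(o_t,a_t)$ depends only on $a_t$. The gaps thus converge to a value satisfying (3) with $\bar z\le1/2$. That value strictly exceeds the claimed bound, a contradiction. ∎

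## C The VFE commits to one neglected room

The proof of Proposition 4 has three steps. We show that optimal encoders never mix sites, expand the information about the faint signal, and identify the encoders that maximize this expansion.

### C.1 Construction

Fix $R\ge2$, $0<\gamma<1/4$, a prime $N\ge1/\gamma$, and $L\ge2RN$. There are $M=2R+L$ sites: $R$ *rooms*, $R$ *probes* and $L$ *markers*. A room or probe $i$ contains $N$ observations $(i,u)$, where $u\in\mathbb Z_N$ is the *detail*. A marker is a single observation. The actions are $1,\dots,R$.

From a probe, the next site is uniform, whatever the action. From any other site, action $a$ leads:

- to room $a$, with probability $1-2\gamma$;
- to a uniformly chosen probe other than probe $a$, with probability $\gamma$;
- to a uniformly chosen site, with probability $\gamma$.

Details are drawn uniformly, with one exception. On a move from probe $r$ to probe $r$ or room $r$, with probability $\delta$ the new detail is instead the old detail plus one.

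To realize this process, take one hidden state for each room or probe observation, emitting that observation. Add a state $b_0$ that emits a uniform marker, and a state $b_1$ that emits marker $l$ with probability proportional to $l$. All moves to markers use $b_0$.

Choose a start law with uniform details that gives $b_0$ and $b_1$ equal mass. Require its site probabilities $\sigma_i$ to be positive and pairwise distinct, with total at most $\gamma^2/R$ on probes and markers. The state $b_1$ makes the marker probabilities distinct.

For full support, mix the transition and emission kernels with uniform kernels, using weight $\delta^2$. Finally, duplicate hidden states until
$$
|\mathcal S|=M+2N-3.
$$
This is possible because the right side is at least $2RN+2$.

Consider the encoder that reads off the hidden state and guesses $b_0$ at markers. At $\delta=0$, its guessed path has posterior probability one unless $o_0$ is a marker, and at least $1/3$ in that case. By continuity, the total recognition gap is at most $\gamma$ for small $\delta$.

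In Lemmas 3 and 4, constants may depend on $T$ and the parameters above. They do not depend on $\delta$, the ensemble or the encoder.

Let $\mu$ be the law of $B$, and let $K_0(o|b)$ be the observation kernel at $\delta=0$, including the start row. Every observation has probability bounded below at every time. It therefore identifies the hidden state's outgoing row with error $O(\delta^2)$, which gives
$$
D(b,o)=\mu(b)K_0(o|b)\big(1+\delta\,\xi(b,o)+O(\delta^2)\big).\tag{4}
$$
Here $\xi=N\mathbf 1[v=u+1]-1$ on a move from detail $u$ of probe $r$ to detail $v$ of probe $r$ or room $r$. Otherwise $\xi=0$. A subscript $0$ refers to the law $\mu(b)K_0(o|b)$.

### C.2 Optimal encoders do not mix sites

Call an encoder *pure* if each latent state is used by at most one site.

**Lemma 3.** *For sufficiently small $\delta$, every maximizer of $I_D$ is pure.*

*Proof.* Let $\beta_o$ be the posterior of $B$ given $O=o$ under $\Pr_0$. It depends only on the site $i$ of $o$. Consider the events that $B=\star$ and that $B$ contains a probe observation. Their posterior probabilities are bounded below, and their ratio is $M\sigma_i\,\mu(\star)/\mu(\text{probe})$. Posteriors of distinct sites are therefore at $\ell_1$ distance at least a constant $d>0$.

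Given $\nu$, let $\beta_s$ be the posterior of $B$ given $S=s$. Assign $s$ to a site $i(s)$ whose posterior is nearest to $\beta_s$, and assign unused states arbitrarily. Every other site is at distance at least $d/2$. Put $\theta=\sum_s\sum_{o\notin i(s)}\nu(s|o)$. Data processing and Pinsker's inequality give a constant $c>0$ with
$$
I_0(O;B)-I_0(\nu)\ \ge\ \sum_{o,s}\Pr\nolimits_0(o)\,\nu(s|o)\,D_{\rm KL}(\beta_o\|\beta_s)\ \ge\ c\,\theta.\tag{5}
$$
For every pure encoder, the left side is zero.

Next, $I_D-I_0$ is bounded by $O(\delta)$ and is $O(\delta)$-Lipschitz in $\nu$. To see this, let $J$ and $J_0$ be the two laws of $(C,S)$. By (4) they agree entrywise up to a factor $1+O(\delta)$. Their pointwise informations $\log(J(s|c)/J(s))$ thus differ by $O(\delta)$, and both are bounded because $K_0$ is positive. This gives the bound. Along the interior of a segment of encoders,
$$
\dot I_D=\sum_{c,s}\dot J(c,s)\log\frac{J(s|c)}{J(s)},
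$$
and likewise for $I_0$. The Lipschitz claim follows from $\|\dot J\|_1=O(\|\dot\nu\|_1)$ and $\|\dot J-\dot J_0\|_1=O(\delta\|\dot\nu\|_1)$.

Now let $\nu$ be optimal. Comparison with a pure encoder in (5) gives $\theta=O(\delta)<1$, so every site is assigned a state. Move each observation's misplaced mass to a state of its own site. This gives a pure $\nu'$ with $\|\nu'-\nu\|_1\le2\theta$, and
$$
I_D(\nu')-I_D(\nu)\ge(c-O(\delta))\,\theta.
$$
Hence $\theta=0$. ∎

### C.3 The information carried by the signal

**Lemma 4.** *Uniformly over pure encoders,*
$$
I_D(\nu)=c_D+\tfrac12\delta^2Q(\nu,\mu)+O(\delta^3),\qquad Q(\nu,\mu)=\mathbb E_0\big[\mathbb E_0[\xi\,|\,C,S]^2\big],
$$
*where $c_D$ does not depend on $\nu$. The function $Q$ is jointly continuous.*

*Proof.* Let $Y$ be the site of $O$, and let $\bar C$ be the previous site and action, or $\star$. Purity makes these functions of $S$ and $C$ respectively. Hence
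$$
I(S;C)=I(Y;\bar C)+I(Y;C|\bar C)+I(S;C|Y).
$$
The first term is $c_D$. Since $\xi$ averages to zero over the new detail, (4) makes the second term $O(\delta^4)$.

For a state $s$ of site $i$, let $\bar\nu(s)$ be the average of $\nu(s|o)$ over that site. Then
$$
\Pr(s|c,i)=\bar\nu(s)\big(1+\delta\,\mathbb E_0[\xi|c,s]+O(\delta^2)\big),\qquad\Pr(s|i)=\bar\nu(s)\big(1+O(\delta^2)\big).
$$
The second identity uses three facts: moves from probes ignore the action, old details are uniform up to $O(\delta)$, and $\xi$ averages to zero over the old detail. Expanding the relative entropy between these two laws gives the formula.

Finally, $Q=\sum_{c,s}\mathbb E_0[\xi\mathbf 1_{c,s}]^2/\Pr_0(c,s)$. Each term is at most $N^2\Pr_0(c,s)$, so it remains continuous when its denominator vanishes. ∎

### C.4 The limiting encoders

Take any sequence of consistent ensembles with $\delta\to0$. Pass to a subsequence on which weights, policies and encoders converge. Discard members whose limiting weight is zero. They do not affect the limiting data, and their gaps are nonnegative.

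By Lemmas 3 and 4, each remaining limit encoder is pure and maximizes $Q(\cdot,\mu)$ among pure encoders. Here $\mu$ is generated by the limit ensemble at $\delta=0$. Let $w_r>0$ be the $\mu$-probability that the previous observation lies in probe $r$.

**Lemma 5.** *Each limit encoder is deterministic and uses all states. For some $r$ maximizing $w_r$, it gives $N$ states to probe $r$, gives $N-1$ to room $r$, and gives one to every other site.*

*Proof.* Condition on the previous observation lying in probe $r$, and let $U$ be its detail, which is uniform. Let $i$ be probe $r$ or room $r$. For each of the $n_i$ states used by $i$, put $f_s(u)=\nu(s|(i,u+1))$. The definition of $\xi$ gives
$$
\mathbb E_0[\xi\,|\,C,S=s]=\frac{\mathbb E[f_s(U)|C]}{\mathbb Ef_s(U)}-1.
$$
Consequently $MQ=\sum_rw_r(q_{\text{probe }r}+q_{\text{room }r})$, where
$$
q_i=\sum_s\frac{\mathbb E\big[\mathbb E[f_s(U)|C]^2\big]}{\mathbb Ef_s(U)}-1\ \le\ \sum_s\frac{\mathbb E[f_s(U)^2]}{\mathbb Ef_s(U)}-1\ \le\ n_i-1.\tag{6}
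$$
Every site needs a state, so $\sum_i(n_i-1)\le2N-3$. Thus
$$
MQ\le(2N-3)\max_rw_r.
$$
An encoder of the stated form attains this bound, because $C$ determines $U$ in its resolved probe.

Every maximizer therefore attains equality throughout. It spends all $2N-3$ spare states on probes and rooms of maximal weight. Equality in (6) makes each $f_s$ an indicator and each $f_s(U)$ a function of $C$. In particular, the encoder is deterministic.

Let $\mathcal P_r$ be its partition of probe $r$, and take $u,u'$ in one cell. The ensemble member using this encoder has positive weight and acts identically at $u$ and $u'$. Some value of $C$ therefore occurs with both details. It follows that $f_s(u)=f_s(u')$ for every state of probe $r$ or room $r$.

For the probe, this says that $\mathcal P_r$ refines its own cyclic shift. The two partitions have equally many cells, so they are equal. A shift-invariant partition of $\mathbb Z_N$ consists of the cosets of a subgroup. Since $N$ is prime, $\mathcal P_r$ has either one cell or $N$ cells.

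If it has one cell, the functions $f_s$ of room $r$ are constant, so that room also has one cell. Two resolved probes would need $2N-2$ spare states, which is too many. Hence exactly one probe is resolved, and the remaining $N-2$ spare states go to its room. ∎

### C.5 The planning gap

*Proof of Proposition 4.* By purity and (4), each fitted transition probability equals the site transition probability times $\bar\nu(s')(1+O(\delta))$. This holds however rarely the action is played. The limit encoders use all states, so the fitted emissions converge to uniform laws on their cells. The planning gaps therefore converge to those of the limit models, where (1) holds. In these models, the imagined site process is the true one at $\delta=0$.

Under any policy, probes have total probability at most $2\gamma$ at each time, using $2R/M\le\gamma$. Markers have total probability at most $3\gamma$. The site entropy is thus at most $\log(2R+1)+3\gamma\log L$.

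Consider a limit model that resolves probe and room $r$, and let $z_t$ be their combined probability. Given the site, the latent entropy is $z_t\log N-O(1)$. The ambiguity $H(o_t|s_t)$ is $(1-z_t)\log N+O(1+\gamma\log N)$. Hence (1) gives
$$
G_t=\mathrm{const}-(1+\kappa)z_t\log N+O(\log R+\gamma\log L),\tag{7}
$$
now with an absolute implied constant. Always playing $r$ achieves $z_t\ge(1-2\gamma)^2\ge1-4\gamma$ for all $t\ge1$.

We compare this with the deployed policies. Let $x^j_t(r)$ be the probability that member $j$ is outside the probes and plays $r$ at time $t$. Put
$$
X(r)=\sum_j\lambda_j\sum_{t=0}^{T-2}x^j_t(r).
$$
The transition rule gives
$$
(T+1)w_r=\sigma_{\text{probe }r}-\frac{\gamma}{R-1}X(r)+c',
$$
with $c'$ independent of $r$. Some $r$ has $X(r)\le(T-1)/R$. The index $r_j$ resolved by member $j$ has maximal weight, so
$$
X(r_j)\le\frac{T-1}{R}+\gamma.
$$
We also have $z^j_{t+1}\le x^j_t(r_j)+3\gamma$ and $z^j_T\le1$. Summing over members yields
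$$
\sum_j\lambda_j\sum_{t=1}^Tz^j_t\le k\Big(\frac{T-1}{R}+\gamma\Big)+3\gamma T+1.
$$
The sequence of ensembles was arbitrary, so (7) implies
$$
\liminf_{\delta\to0}\iota_k\ \ge\ (1+\kappa)\Big[(T-1)\Big(1-\frac kR\Big)-(7T+k)\gamma\Big]\log N-O\big(T(\log R+\gamma\log L)\big).
$$
Take $R=\lceil2k/\varepsilon\rceil$ and $L=\lceil2RN/\varepsilon\rceil$. Then $|\mathcal O|-|\mathcal S|\le2RN\le\varepsilon|\mathcal S|$. As $N\to\infty$, both $\log L$ and $\log|\mathcal S|$ are $(1+o(1))\log N$.

Choose $\gamma\le\varepsilon$ sufficiently small, then $N$ sufficiently large, and finally $\delta$ sufficiently small. The environment is $\varepsilon$-clean and satisfies the claimed bound. ∎
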